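# Validity and Limits of Bianchi's Assumption in a Network of Event-based Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $M$ identical event-triggered linear Gaussian control loops that share $R$ slots per sampling period through $p$-persistent random access. Such networks are commonly analyzed under Bianchi's assumption, which replaces the channel by independent losses whose probability solves a fixed point equation. We let $M$ grow while $M/R$ and $Mp$ converge. For scalar plants with a constant threshold, and for plants of any order whose lost events are repeated, we prove that the assumption is asymptotically exact in steady state, at every load, whenever the equation has one solution. In these two classes, if every large error triggers an event, mean-square stability is decided by the most congested solution, apart from boundary cases. For other policies we give a sufficient condition and show that uniqueness alone is not enough.

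We also find two limits for unstable plants of any order, with spectral radius $\varrho$. At any finite size, a trigger that fires on every large error can stabilize the network for some $p$ if and only if $\varrho^{2(M-1)}<M^R$. With constant thresholds, the least mean-square error of a large network is doubly exponential in $M/R$, and we determine the leading term of its logarithm.

## I. Introduction

### A. Motivation

An event-triggered sensor stays silent until its controller's estimate becomes poor. When many such sensors share a random access channel, collisions leave errors large, large errors cause more events, and more events cause more collisions.

Ramesh, Sandberg and Johansson [1] made this feedback tractable with an assumption taken from Bianchi [3]. Each event is delivered independently, with a constant probability obtained from a fixed point equation. They supported the assumption by simulation and left its justification open [1, Sec. VI-A]. Their stability conditions and designs [2] also rest on it. We ask when the assumption is true, and how many loops the actual network can support.

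### B. Contribution

All results concern identical loops and a constant persistence probability $p$. In a *large network*, $M\to\infty$ with $M/R\to N$. In items 1 and 2, also $Mp\to\alpha$.

1. **Validity (Theorem V.1).** Suppose the plant is scalar and the threshold constant, or the plant is arbitrary and lost events are repeated. If the fixed point is unique, Bianchi's assumption is exact in a large network, with no restriction on $\alpha$. An explicit sufficient condition treats other plants and policies. It covers every policy of [1] when $\alpha\le1$.
2. **Stability (Theorem V.2).** In the same two classes, suppose every large error triggers an event. Then, apart from boundary cases, a large network is stable exactly when its *most congested* fixed point predicts stability.
3. **Finite networks (Theorem V.3).** For unstable plants and triggers that fire on every large error, we give the exact condition for stabilizability. It contains a limit on $M$ that the decoupled model does not show.
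4. **Cost (Theorem V.4).** For unstable plants and constant thresholds, the least mean-square error $J^*$ of a large network satisfies
$$\ln J^*\sim \frac{\varrho^{2N}}{2eN\ln\varrho}\qquad(N\to\infty).$$
Round robin achieves $\ln J=O(N)$. The least congested fixed point wrongly predicts that event triggering achieves this too.

The main tools are two maximum principles for the mean-field dynamics. One uses the rising part of the throughput curve, and the other handles the falling part.

### C. Related Work

The correlations that a shared channel creates between event-based loops were noted in [4], [5]. Threshold triggers over ALOHA are studied in [6], [7]. The analysis in [7] uses repeated events and an approximate independence assumption. The guarantees in [8], [9] apply to schedulers with prescribed access rates, which removes the feedback described above.

For backoff protocols, decoupling is justified in [10], [11] under bounds on the attempt rates. The bound in [11] is the analogue of $\alpha\le1$. A unique fixed point need not be attracting [11], [12], and metastability can invalidate decoupling when the protocol parameters do not scale with the network [13]. Bistability of ALOHA is classical [14].

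The closest rigorous result is that of Yavascan and Uysal [15], for nodes that stay silent for a deterministic time after each success. They compute the stationary law explicitly and identify the fixed point that it selects. Their calculation does not apply to an error process that crosses its threshold in both directions, and it does not address unstable plants.

Our reduction to deterministic dynamics follows the usual mean-field approach [10], [12]. Examining the infimum of the load, as we do in Lemma IV.5, is also the starting point of the proof in [11]. Forcing one node to contend at all times is the dominant-system device of [16].

### D. Outline

Section II gives the model, and Section III treats a single loop. Section IV derives the mean-field dynamics and the maximum principles. Section V proves the four theorems, and Section VI gives examples.

## II. Problem Formulation

We use the architecture of [1] with $M\ge2$ identical loops, and omit the loop index.

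**Plant:** The state obeys $x_{k+1}=Ax_k+Bu_k+w_k$ in $\mathbb R^d$. The noise is $\mathcal N(0,R_w)$ with $R_w\succ0$, independent across time and loops. We write $\varrho$ for the spectral radius of $A$, and $\lambda=\ln\varrho$ when $\varrho>1$.

**Observer and Controller:** Let $\delta_k=1$ if the loop's sample is delivered in period $k$, and $\delta_k=0$ otherwise. The observer uses the sample if it arrives, and the model prediction if it does not. For any control law, the prediction error satisfies
$$z_{k+1}=(1-\delta_k)Az_k+w_k. \tag{1}$$
Unless another initial state is specified, $\delta_{-1}=1$. Under stabilizing linear feedback of the estimate, a bound on $\mathbf E|z_k|^2$ gives a bound on $\mathbf E|x_k|^2$.

**Scheduler:** Whether a node has an event is a fixed function of the noise samples that have entered since its last delivery. Consider the $n$th period after a delivery, with no delivery in between. Denote the error in that period by $W_n$ and the event indicator by $\Gamma_n$. Let $\sigma=\min\{n:\Gamma_n=1\}$.

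Throughout, we assume that there is $g>0$ such that
$$\mathbf P(\Gamma_n=1\mid\text{first } n-1\text{ noise samples})\ge g \tag{2}$$
for all $n$ and all values of those samples. By symmetry of the noise,
$$\mathbf P(|v+w|>\theta)\ge\tfrac12\mathbf P(|w|>\theta)\quad\text{for every }v.$$
Hence (2) holds for every policy of [1], that is, for any finite memory and any finite thresholds. We call a policy

- *level-crossing* if, for some $\theta>0$, $|W_n|>\theta$ implies $\Gamma_n=1$;
- a *constant threshold* policy if $\Gamma_n=\mathbf 1\{|W_n|>\theta\}$ with $\theta>0$;
- *latched* if $\Gamma_n=1$ implies $\Gamma_{n+1}=1$, so that a lost event is repeated with a fresh sample.

**Contention Resolution Mechanism (CRM):** Each period has $R$ slots. A node with an event is *pending* until it is delivered or the period ends. In each slot, each pending node transmits independently with probability $p\in(0,1)$, and succeeds if it transmits alone. With $m$ nodes pending, a slot produces a delivery with probability
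$$s_m=mp(1-p)^{m-1}.$$

The *load* $Y_k$ is the fraction of nodes with an event in period $k$, and $D_k$ is the fraction delivered. The *state* of the network at the end of a period lists each node's noise samples since its last delivery. It is a Markov chain.

**Definition II.1 (Stability and cost).** The network is *stable* if $\sup_k\mathbf E|z_k|^2<\infty$. Its *cost* is $J=\limsup_k\mathbf E|z_k|^2$.

**Definition II.2 (Large network limit).** The plant and the policy are fixed, and
$$M\to\infty,\qquad M/R\to N\in(0,\infty),\qquad Mp\to\alpha\in(0,\infty). \tag{3}$$

### A. Motivating Example

**Example II.1.** Take $M=10$ and $R=5$, as in [1], with $p=1/2$ and the scalar plant $A=1.1$. Under Bianchi's assumption, a large threshold makes events rare. An event is then lost with probability close to $1/32$, so the loops appear stable by a wide margin. In fact, no level-crossing policy stabilizes this network. We return to this example in Section VI.

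## III. The Event-triggering Policy

### A. Growth of the Error

Constants $C$ depend only on $A$ and $R_w$. The Jordan form gives
$$\|A^n\|^2+\mathbf E|W_n|^2\le Cn^{2d}\max(\varrho,1)^{2n},\qquad n\ge1. \tag{4}$$

**Lemma III.1.** Let $\varrho>1$ and $\theta>0$. Put $W_0=0$ and $\Lambda=\sup\{n\ge0:|W_n|\le\theta\}$.

(a) There is $c_\theta>0$ such that, for every $v$,
$$\mathbf P\big(|A^nv+W_n|>\theta\varrho^n\text{ for all }n\ge1\big)\ge c_\theta.$$

(b) For every $v$ and $n\ge1$, $\mathbf P(|v+W_n|\le\theta)\le C\theta\varrho^{-n}$. Moreover, $\mathbf E\Lambda\le\lambda^{-1}\ln^+\theta+C$.

(c) For the constant threshold $\theta$, $\mathbf E\sigma\ge(1-o(1))\lambda^{-1}\ln\theta$ as $\theta\to\infty$.

*Proof.* Write $W_n=\sum_{i=1}^nA^{n-i}w_i$.

(a) Let $h$ be a unit left eigenvector of $A$ whose eigenvalue $\mu$ has modulus $\varrho$. Then
$$\mu^{-n}h^*(A^nv+W_n)=h^*v+\sum_{i=1}^n\mu^{-i}h^*w_i.$$
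Choose $a$ so that $\sum_{i\ge2}\varrho^{-i}|h^*w_i|\le a$ with probability at least $1/2$. Independently, $|h^*v+\mu^{-1}h^*w_1|>\theta+a$ has probability at least $\frac12\mathbf P(|h^*w_1|>\varrho(\theta+a))>0$.

(b) The covariance of $W_n$ dominates $A^{n-1}R_w(A^{n-1})^{\mathsf T}$. Some unit projection of $W_n$ therefore has density at most $C\varrho^{-n}$, which proves the first bound. It follows that $\mathbf P(\Lambda\ge n)\le\min(1,C\theta\varrho^{-n})$. Summing over $n$ proves the second.

(c) By (4) and Markov's inequality, $\mathbf P(\sigma\le n)\le Cn^{2d+1}\varrho^{2n}/\theta^2$. Take $n=\lfloor(1-\varepsilon)\lambda^{-1}\ln\theta\rfloor$. ∎

### B. The Decoupled Loop

In the *decoupled loop* with parameter $q\in(0,1)$, each event is delivered independently with probability $q$. The mean time between deliveries is
$$T(q)=\sum_{n\ge1}\mathbf E\prod_{i<n}(1-q\Gamma_i).$$
By (2), $T$ is finite, continuous and strictly decreasing. Telescoping gives
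$$\sum_{n\ge1}\mathbf E\Big[\Gamma_n\prod_{i<n}(1-q\Gamma_i)\Big]=\frac1q. \tag{5}$$

In every period the loop returns to its post-delivery state with probability at least $gq$. It therefore converges to steady state geometrically in total variation, uniformly in its initial state. In steady state, its event probability is $1/(qT(q))$ and its reliability $\mathbf P(\delta_k=1)$ is $1/T(q)$.

We also need the mean initial silence,
$$I=\mathbf E\sigma-1=\sum_{n\ge1}\mathbf P(\sigma>n).$$

## IV. The Multiple Access Problem

### A. Effects of the CRM

In the *forced network*, node 1 has an event in every period. This network does not depend on the noise of node 1. Let $Q_t^+$ and $Q_t^-$ be the supremum and infimum, over initial states, of the probability that node 1 is not delivered during $t$ periods of the forced network. By the Markov property, $Q^+$ is submultiplicative and $Q^-$ is supermultiplicative.

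**Lemma IV.1.** Consider a level-crossing policy with level $\theta$.

(a) For all $k$,
$$\mathbf E|z_k|^2\le C(1+\theta^2)\sum_{t\ge0}(t+1)^{2d}\max(\varrho,1)^{2t}Q_t^+. \tag{6}$$
In particular, the network is stable if $\max(\varrho,1)^{2t}Q_t^+<1$ for some $t$. The bound also holds for the decoupled loop, with $Q_t^+=(1-q)^t$.

(b) If $\varrho>1$, then $\mathbf E|z_k|^2\ge c_\theta\theta^2\varrho^{2k}P_k$. Here $P_k$ is the probability that node 1 of the forced network is not delivered before period $k$.

*Proof.* (a) Let $l<k$ be the last period in which node 1 was delivered or had no event, and let $t=k-l-1$. Then $|(1-\delta_l)z_l|\le\theta$, and
$$z_k=A^{t+1}(1-\delta_l)z_l+W',$$
where $W'$ is built from $w_l,\dots,w_{k-1}$.

During periods $l+1,\dots,k-1$, the network agrees with the forced network started after period $l$, and node 1 is not delivered. For each fixed $l$, that forced network and the past are independent of $W'$, which has the law of $W_{t+1}$. This value of $l$ therefore contributes at most
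$$\big(\|A^{t+1}\|^2\theta^2+\mathbf E|W_{t+1}|^2\big)Q_t^+.$$
Sum over $l$ and use (4).

(b) On the event in Lemma III.1(a), node 1 has an event in every period until it is delivered. This event is independent of the forced network. ∎

For the rest of this section we work in the limit (3). Let $b(\tau;y)$ solve
$$\dot b=-\alpha be^{-\alpha b},\qquad b(0)=y\in[0,1].$$
Define the *throughput* and the *delivery probability* at load $y$ by
$$S(y)=y-b(1/N;y),\qquad q(y)=S(y)/y.$$

**Lemma IV.2.**

(a) Condition on the past and on the events of period $k$, and fix $\varepsilon>0$. Except with probability exponentially small in $M$, the pending fraction after $r$ slots is within $\varepsilon$ of $b(r/M;Y_k)$ for all $r\le R$, and $|D_k-S(Y_k)|\le\varepsilon$. Given its size, the delivered set is uniform among subsets of the nodes with events.

(b) The function $q$ extends continuously to $[0,1]$, takes values in $(0,1)$, is strictly decreasing, and satisfies
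$$1-q(y)\le\exp\big(-(\alpha/N)e^{-\alpha y}\big). \tag{7}$$

(c) There is $y_c\in[\min(1,1/\alpha),1]$ such that $S$ is strictly increasing on $[0,y_c]$ and strictly decreasing on $[y_c,1]$.

*Proof.* Put $v(b)=\alpha be^{-\alpha b}$.

(a) In each slot the pending fraction falls by $1/M$ with probability $s_m$, and $s_m-v(m/M)\to0$ uniformly in $m\le M$. The Azuma–Hoeffding and Gronwall inequalities give the approximation. Uniformity of the delivered set follows from symmetry.

(b) Use
$$1-q(y)=\exp\Big(-\int_0^{1/N}\alpha e^{-\alpha b(\tau;y)}\,d\tau\Big).$$
Here $b(\tau;y)$ is at most $y$ and is strictly increasing in $y$.

(c) With $b=b(1/N;y)$, we have $S'(y)=1-v(b)/v(y)$. This has the sign of
$$\frac{\ln y-\ln b}{y-b}-\alpha=\int_0^1\frac{dt}{ty+(1-t)b}-\alpha. \tag{8}$$
The expression is strictly decreasing in $y$ and exceeds $1/y-\alpha$. ∎

### B. Bianchi's Equation

Under Bianchi's assumption, the probability $b_r$ that a node is pending after $r$ slots obeys
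$$b_{r+1}=b_r-pb_r(1-pb_r)^{M-1}.$$
This is the retransmission model of [1, Sec. V-C]. In the limit (3) it becomes the differential equation above. Each loop is thus treated as a decoupled loop with parameter $q(y)$, whose event probability must equal $y$. This gives *Bianchi's equation*
$$\Phi(y):=S(y)\,T(q(y))=1. \tag{9}$$

The function $\Phi$ is continuous, vanishes at $0$, and is strictly increasing on $[0,y_c]$. By (5),
$$\Phi(y)\ge y+S(y)I, \tag{10}$$
with equality for latched policies. In particular $\Phi(1)\ge1$, so (9) has a solution. We denote the largest solution by $y^+$. Then $\Phi>1$ on $(y^+,1]$.

### C. Mean-field Representation

For a sequence $(y_k)_{k\in\mathbb Z}$ in $[0,1]$, put
$$\Pi_{k,n}=\prod_{i=1}^{n-1}\big(1-q(y_{k-n+i})\Gamma_i\big).$$
We call the sequence an *orbit* if, for all $k$,
$$\sum_{n\ge1}S(y_{k-n})\,\mathbf E\,\Pi_{k,n}=1, \tag{11}$$
$$\sum_{n\ge1}S(y_{k-n})\,\mathbf E[\Gamma_n\Pi_{k,n}]=y_k. \tag{12}$$
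The $n$th terms count the nodes last delivered in period $k-n$. The constant orbits are exactly the solutions of (9).

By (2), every orbit satisfies $y_k\ge g$, and $\mathbf E\,\Pi_{k,n}\le\kappa^{n-1}$ with $\kappa=1-gq(1)<1$. The orbits therefore form a shift-invariant set that is compact in the product topology. Let $\mathcal Y$ be the compact set of values that they take.

**Lemma IV.3.** For every $\varepsilon>0$ there is $k_0$ such that
$$\sup_{k\ge k_0}\mathbf P\big(\operatorname{dist}(Y_k,\mathcal Y)>\varepsilon\big)\to0,$$
uniformly in the initial state. The same holds in the forced network.

*Proof.* Fix a horizon $K$ and any sequence of initial states. Error terms $o(1)$ below tend to zero in probability.

Consider a set of $aM$ nodes that all have an event in period $k$, selected using the noises and the earlier CRM outcomes. Given $D_k$, the number of them delivered is hypergeometric, with variance at most $M$. Since $a\le Y_k$, Lemma IV.2(a) shows that this number is $(aq(Y_k)+o(1))M$.

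A fraction $S(Y_{k-n})+o(1)$ of the nodes is delivered in period $k-n\ge0$. Their later noise is independent of this selection. Split them according to the pattern $(\Gamma_1,\dots,\Gamma_n)$ that this noise would produce without further deliveries. Apply the law of large numbers to the class sizes, and then apply the previous paragraph in each period. This yields the $n$th terms of (11) and (12), evaluated at $y=Y$, up to $o(1)$.

By (2) and the same argument, the fraction of nodes never delivered before period $k$ is at most $\kappa^k+o(1)$. Thus, for $1\le k\le K$, the loads satisfy (11) and (12), truncated at $n=k$, within $\kappa^k+o(1)$. Forcing one node affects none of these estimates.

Suppose that for every $K$, the probability of $\operatorname{dist}(Y_K,\mathcal Y)>\varepsilon$ fails to tend to zero uniformly. Passing to a limit gives, for each $K$, a deterministic sequence $y_0,\dots,y_K$. It satisfies the truncated equations within $\kappa^k$, and $\operatorname{dist}(y_K,\mathcal Y)\ge\varepsilon$.

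Shift time $K$ to time $0$ and take a diagonal limit. The limit satisfies (11) and (12) for all $k\le0$. Extend it forward by (12). The left side of (11) changes from $k$ to $k+1$ by $S(y_k)-q(y_k)y_k=0$, so the extension is an orbit. Its value at time $0$ lies outside $\mathcal Y$, a contradiction.

The claim therefore holds at some time $k_0$. Uniformity and the Markov property extend it to all $k\ge k_0$. ∎

**Corollary IV.4.** Consider a level-crossing policy.

(a) If $\varrho^2(1-q(\max\mathcal Y))<1$, the network is stable for all large $M$. The variables $|z_k|^2$ are uniformly integrable over $k$ and these $M$.

(b) If $\varrho^2(1-q(\min\mathcal Y))>1$, then $\mathbf E|z_k|^2\to\infty$ as $k\to\infty$, for all large $M$.

*Proof.* By (2), $Y_k\ge g/2$ with probability $1-o(1)$. On that event, the forced node is delivered with conditional probability $q(Y_k)+o(1)$. By Lemma IV.3, for each small $\varepsilon>0$ there is $k_0$ such that, for every fixed $t\ge k_0$,
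$$\limsup_MQ_t^+\le(1-q(\max\mathcal Y)+\varepsilon)^{t-k_0},$$
$$\liminf_MQ_t^-\ge(1-q(0))^{k_0}(1-q(\min\mathcal Y)-\varepsilon)^{t-k_0}.$$

In case (a), some $t$ has $\max(\varrho,1)^{2t}Q_t^+\le1/2$ for all large $M$. The series (6) then converges uniformly in $M$. In the decomposition behind (6), $z_k$ has a uniformly bounded fourth moment on any bounded range of $k-l$. These two facts give uniform integrability.

In case (b), some $t$ has $\varrho^{2t}Q_t^-\ge2$ for all large $M$. Apply Lemma IV.1(b) with $P_k\ge(Q_t^-)^{\lceil k/t\rceil}$. ∎

### D. Two Maximum Principles

For an orbit, write $\underline y=\inf_ky_k$ and $\bar y=\sup_ky_k$. The first principle holds for every plant and policy.

**Lemma IV.5.** A nonconstant orbit satisfies $S(\bar y)<S(\underline y)$. Consequently,
$$\bar y>y_c,\qquad S(y_k)\ge S(\bar y)\ \text{ for all }k,\qquad \bar y+S(\bar y)I\le1. \tag{13}$$

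*Proof.* Suppose $S(\bar y)\ge S(\underline y)$. By Lemma IV.2, every $y\in[\underline y,\bar y]$ has $S(y)\ge S(\underline y)>0$ and $q(y)\le q(\underline y)$. So, for any sequence in this interval, each term of (11) and (12) is at least its value for the constant sequence $\underline y$.

By compactness, there is an orbit $y'$ in this interval with $y'_0=\underline y$. By (5), the lower bounds for the terms of (12) at time $0$ already sum to $\underline y$. Each term must therefore equal its lower bound.

If $y'_{-j}>\underline y$ for some $j\ge1$, the term $n=j+1$ would be strictly larger, because $\mathbf P(\Gamma_1=\Gamma_n=1)\ge g^2$. Hence $y'_{-j}=\underline y$ for all $j\ge1$, and (11) gives $\Phi(\underline y)=1$.

Return to the original orbit. The lower bounds for the terms of (11) sum to $\Phi(\underline y)=1$, so these terms also equal their lower bounds. The term $n=2$ at time $k+1$ forces $y_k=\underline y$. The orbit is then constant, a contradiction.

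The first two claims in (13) now follow from unimodality of $S$. For the third, subtract (12) from (11):
$$1-y_k=\sum_{n\ge1}S(y_{k-n})\,\mathbf E[(1-\Gamma_n)\Pi_{k,n}]\ge S(\bar y)I. \qquad∎$$

The second principle compares an orbit with a steady population of total mass $\Phi(c)$, which need not equal one.

**Lemma IV.6.** Suppose the plant is scalar and the threshold constant, or the policy is latched. Let $(y_k)$ be an orbit and let $c\in(0,1]$.

(a) If $S(y_k)\ge S(c)$ for all $k$ and $\Phi(c)>1$, then $\bar y<c$.

(b) If $S(y_k)\le S(c)$ for all $k$ and $\Phi(c)<1$, then $\underline y>c$.

*Proof.* For a latched policy,
$$1-y_k=\sum_nS(y_{k-n})\mathbf P(\sigma>n),\qquad \Phi(c)=c+S(c)I.$$
Both claims follow at once.

In the scalar case, define tail functions on $u\ge0$ by
$$U_k(u)=\sum_{n\ge1}S(y_{k-n})\,\mathbf E\big[\mathbf 1\{|W_n|>u\}\,\Pi_{k,n}\big].$$
Define $V$ in the same way from the constant sequence $c$. Then
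$$U_k(0)=1,\qquad U_k(\theta)=y_k,\qquad V(0)=\Phi(c),\qquad V(\theta)=c.$$
All these functions tend to zero as $u\to\infty$, uniformly in $k$. Indeed, they are bounded by the sum in which $S$ is replaced by $1$ and $q$ by $q(1)$.

For a tail function $U$ with $U(\theta)=y$, the tail after the deliveries is
$$\widetilde U(r)=U(r)-q(y)\,U(\max(r,\theta)).$$
Let $H(r,u)=\mathbf P(|Ar+w|>u)$. This is nondecreasing in $r\ge0$, so $H(dr,u)$ is a positive measure of mass at most $1-H(0,u)$. Advancing each term of the sums by one period gives $U_{k+1}=\mathcal TU_k$ and $V=\mathcal TV$, where
$$(\mathcal TU)(u)=U(0)H(0,u)+\int_0^\infty\widetilde U(r)\,H(dr,u). \tag{14}$$

Let $U$ and $U'$ be tail functions with $U(\theta)=y$ and $U'(\theta)=y'$. We claim that, for $\eta\ge0$,
$$S(y)\ge S(y')\ \text{ and }\ U-U'\le\eta\quad\Longrightarrow\quad\widetilde U-\widetilde U'\le\eta. \tag{15}$$
For $r\le\theta$, the difference is $(U-U')(r)-S(y)+S(y')\le\eta$. For $r>\theta$, it is
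$$(1-q(y'))(U-U')(r)+(q(y')-q(y))U(r).$$
If the last term is positive, it is at most
$$q(y')y-S(y)\le q(y')(y-y')\le q(y')\eta.$$
This proves (15).

For (a), let $\eta=\sup_{k,u}(U_k(u)-V(u))^+$. By (14) and (15),
$$U_{k+1}(u)-V(u)\le\eta\,(1-H(0,u))-(\Phi(c)-1)H(0,u).$$
Suppose $\eta>0$. Choose $u_0$ so that every $U_k$ is at most $\eta/2$ on $[u_0,\infty)$. On $[0,u_0]$, the right side above is at most $\eta(1-H(0,u_0))<\eta$. This contradicts the definition of $\eta$.

Hence $\eta=0$. Setting $u=\theta$ gives $y_{k+1}\le c-(\Phi(c)-1)H(0,\theta)$ for all $k$, which proves (a). For (b), exchange the roles of $U_k$ and $V$. ∎

## V. Steady State Performance and Stability

### A. Validity of Bianchi's Assumption

**Theorem V.1.** Consider the limit (3). Let $y^*$ solve (9), and suppose that one of the following holds.

(i) The plant is scalar, the threshold is constant, and $y^*$ is the only solution.

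(ii) The policy is latched, and $y^*$ is the only solution.

(iii) $y^*\le y_c$, and $y+S(y)I>1$ for every $y\in(y_c,1]$ with $S(y)<S(y^*)$.

Then $\mathcal Y=\{y^*\}$, and Bianchi's assumption is asymptotically exact in the following sense.

1. $Y_k\to y^*$ in probability as $M,k\to\infty$, uniformly in the initial state.
2. Fix a number of loops and a window length. As $M,k\to\infty$, their errors, events and deliveries in the window starting at $k$ converge in total variation to those of independent stationary decoupled loops with parameter $q(y^*)$. In particular, the reliability tends to $S(y^*)$.
3. If the policy is level-crossing and $\varrho^2(1-q(y^*))<1$, then $J$ tends to the cost of that decoupled loop.

*Proof.* Consider cases (i) and (ii), and suppose that a nonconstant orbit exists. By (13) and Lemma IV.6(a) with $c=\bar y$, we must have $\Phi(\bar y)\le1$. This step does not use uniqueness. So, for both classes of systems and any number of solutions,
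$$\max\mathcal Y=y^+. \tag{16}$$

Now let $c=\max(\underline y,y_c)$. Then $S(y_k)\le S(c)$ for all $k$. Also $c<\bar y\le y^*$, so uniqueness gives $\Phi(c)<1$. Lemma IV.6(b) gives $\underline y>c$, which is impossible. Thus $\mathcal Y=\{y^*\}$.

In case (iii), any other solution $y$ exceeds $y_c$, and it has $S(y)=1/T(q(y))<S(y^*)$. Together with (10), this contradicts (iii).

For a nonconstant orbit, choose $c<y_c$ with $S(c)=S(\bar y)$. Lemma IV.5 gives $c<\underline y$. Hence $S(y_k)\ge S(c)$ and $q(y_k)<q(c)$ for all $k$, and (11) gives $\Phi(c)<1$. It follows that $c<y^*$, so $S(\bar y)<S(y^*)$. Now (13) contradicts (iii). Again $\mathcal Y=\{y^*\}$.

Claim 1 is Lemma IV.3.

For claim 2, use claim 1 and Lemma IV.2(a). Among the chosen loops that have an event, the deliveries are asymptotically independent with probability $q(y^*)$, given the past. Over any fixed number of periods, these loops can therefore be coupled, with probability $1-o(1)$, to independent decoupled loops started from the same states. Start the coupling $t$ periods before the window. Then let $t\to\infty$ and use the uniform convergence in Section III-B.

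Claim 3 follows from claim 2 and Corollary IV.4(a). ∎

By Lemma IV.2(a), the conditional probability of a busy channel in slot $r$ is then asymptotically $1-\exp(-\alpha b(r/M;y^*))$. This is the slot-by-slot form of the assumption used in [1].

**Remark V.1.** Condition (iii) allows any plant and any policy satisfying (2). It always holds when $\alpha\le1$, since then $y_c=1$. For any $\alpha$, it holds when $y^*\le y_c$ and the predicted reliability $S(y^*)$ is at most the saturation throughput $S(1)$.

### B. Stability with Any Number of Solutions

**Theorem V.2.** Consider the limit (3). Suppose the plant is scalar and the threshold constant, or the policy is latched and level-crossing. Let $y^+$ be the largest solution of (9).

(a) If $\varrho^2(1-q(y^+))<1$, the network is stable for all large $M$.

(b) Suppose $\varrho^2(1-q(y^+))>1$, and $\Phi<1$ at points arbitrarily close to $y^+$. Then $\mathbf E|z_k|^2\to\infty$ for all large $M$.

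The extra condition in (b) holds whenever $\Phi$ crosses the level $1$ at $y^+$.

*Proof.* Part (a) follows from (16) and Corollary IV.4(a). If $y^+\le y_c$, the solution is unique, and (b) follows from Theorem V.1 and Corollary IV.4(b).

Otherwise, choose $c\in(y_c,y^+)$ with $\Phi(c)<1$ and $\varrho^2(1-q(c))>1$. We will define *congested* periods of the forced network so that:

- period $0$ is congested with positive probability;
- a congested period has load at least $c$;
- a congested period is followed by another with conditional probability $1-o(1)$, uniformly.

These properties give $P_k\ge c_M(1-q(c)-o(1))^k$, where $c_M>0$ and the $o(1)$ depends only on $M$. Lemma IV.1(b) then proves (b).

*Scalar plant.* Let $V$ be as in the proof of Lemma IV.6, and put $\eta=\frac12(1-\Phi(c))H(0,\theta)$. Let $U(u)$ be the fraction of nodes with $|z_k|>u$, where node 1 is assigned the error $2\theta$. Call the period congested if
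$$U\ge V-\eta\quad\text{and}\quad U(\theta)\ge c.$$
For large $M$, this holds in period $0$ if the other initial errors are large enough, because $V\le\Phi(c)<1$.

In a congested period, $S(Y_k)\le S(c)$ and $q(Y_k)\le q(c)$. So $\widetilde V-\widetilde U$ is at most $\eta$ on $[0,\theta]$, and at most $(1-q(c))\eta$ beyond $\theta$. By (14),
$$(V-\mathcal TU)(u)\le-(1-\Phi(c))H(0,u)+\eta\big[1-H(0,u)-q(c)(1-H(\theta,u))\big].$$
The bracket is at most $1-\varepsilon_0$ for some $\varepsilon_0>0$. This is because $H(0,u)$ is bounded away from zero on bounded sets and $H(\theta,u)\to0$ as $u\to\infty$. Therefore
$$\mathcal TU\ge V-\eta+\varepsilon_0\eta,\qquad(\mathcal TU)(\theta)\ge c+\eta.$$

At each $u$, the next empirical tail has conditional mean $(\mathcal TU)(u)+o(1)$ and variance $o(1)$, uniformly in $U$ and $u$. This follows from Lemma IV.2(a) and the independence of the noises. Both functions are monotone, and $\mathcal TU$ is continuous. Checking finitely many quantiles of $\mathcal TU$ therefore shows that they are uniformly close with probability $1-o(1)$. The next period is then congested.

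*Latched policy.* Let $G(n)$ be the conditional expectation, given the past and the errors in period $k$, of the fraction of nodes with no event in periods $k,\dots,k+n$. Then $G(0)=1-Y_k$ and $G(n)\le(1-g)^n$. Choose $n_1$ and numbers
$$1-\Phi(c)=\eta_0>\eta_1>\dots>\eta_{n_1}\ge(1-g)^{n_1}.$$
Call the period congested if
$$G(n)\le S(c)\sum_{i>n}\mathbf P(\sigma>i)+\eta_n,\qquad0\le n\le n_1.$$
This holds when all nodes have events. The inequality for $n=0$ says that $Y_k\ge c$.

By Lemma IV.2(a) and the independence of the noises, the next value of $G(n)$ is
$$G(n+1)+S(Y_k)\mathbf P(\sigma>n+1)+o(1),$$
in probability and uniformly. Since $S(Y_k)\le S(c)$ and $\eta_{n+1}<\eta_n$, the inequalities for $n<n_1$ persist. The inequality for $n_1$ always holds. ∎

### C. Networks of Finite Size

The next result uses no limit.

**Theorem V.3.** Let $\varrho>1$.

(a) A stabilizing level-crossing policy exists if and only if
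$$\varrho^2\big(1-\min\{p,\ Mp(1-p)^{M-1}\}\big)^R<1. \tag{17}$$
In that case, every sufficiently large constant threshold is stabilizing.

(b) Some $p$ satisfies (17) if and only if $\varrho^{2(M-1)}<M^R$. The choice $p=1-M^{-1/(M-1)}$ then works.

*Proof.* (a) The sequence $s_m$ is log-concave, so its minimum over $1\le m\le M$ is $s=\min(s_1,s_M)$. Put $\beta=(1-s)^R$.

Suppose $\varrho^2\beta\ge1$. Choose $m$ with $s_m=s$, and draw the transmission coins of all nodes in advance. Condition on the past up to period $l$, with node 1 delivered in that period.

By Lemma III.1(a), the following has probability at least $c_\theta^m$: in the absence of further deliveries, the errors of nodes $1,\dots,m$ exceed $\theta\varrho^n$ in period $l+n$, for all $n\ge1$. Independently, with probability $\beta^{k-l-1}$, no slot in periods $l+1,\dots,k-1$ has exactly one of their coins set to transmit. On both events, none of these nodes is delivered in those periods.

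Different values of $l$ give disjoint events. Hence
$$\mathbf E|z_k|^2\ge c_\theta^m\theta^2\sum_{l=0}^{k-1}\mathbf P(\delta_l=1)(\varrho^2\beta)^{k-l-1}.$$
This diverges, because $\mathbf P(\delta_l=1)\ge gp(1-p)^{M-1}$.

Suppose now that $\varrho^2\beta<1$, and use a constant threshold. Each period of the forced network has no delivery with conditional probability at most $\beta$. If at least $M$ of $t$ periods contain a delivery and node 1 is not delivered, then some other node is delivered twice. For $t\ge M$, therefore,
$$Q_t^+\le\binom{t}{M-1}\beta^{t-M+1}+M\,\mathbf P(\sigma\le t).$$
Choose $t$ so that the first term is below $\varrho^{-2t}/2$. For all large $\theta$, the second term is also below $\varrho^{-2t}/2$. Lemma IV.1(a) gives stability.

(b) Let $p_*=1-M^{-1/(M-1)}$. Bernoulli's inequality gives $p_*\ge1/M$. For $p\le p_*$, we have $s=p$. For $p\ge p_*$, we have $s=s_M$, which decreases in $p$. So $s$ is largest at $p_*$, where $\beta=M^{-R/(M-1)}$. ∎

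As $R\to\infty$, the largest number of loops that level-crossing policies can stabilize is thus $(1+o(1))R\ln R/(2\lambda)$.

### D. The Least Achievable Cost

**Theorem V.4.** Let $\varrho>1$. Let $J^*(M,R)$ be the infimum of $J$ over all $p\in(0,1)$ and all constant thresholds. Take the lower and upper limits of $\ln J^*(M,R)$ as $M\to\infty$ with $M/R\to N$. As $N\to\infty$, both equal
$$(1+o(1))\,\frac{\varrho^{2N}}{2e\lambda N}.$$

*Proof. Lower bound.* Fix a large $N$, let $M$ be large, and let $(p,\theta)$ be stabilizing. By (17), $p>p_0:=1-e^{-2\lambda/R}$. Put
$$h=\lfloor R/(2\lambda)\rfloor,\qquad m_0=M-h.$$
Then $m_0p_0\to2\lambda N-1>1$. The probability $s_m$ decreases in both $m$ and $p$ when $mp\ge1$. So, for all $m\ge m_0$,
$$s_m\le\bar s:=m_0p_0(1-p_0)^{m_0-1},\qquad \bar s\to(2\lambda N-1)\,e\,\varrho^{-2N}.$$

Construct the forced network as follows, up to the first delivery of node 1. Give each slot $i$ an independent uniform variable $\xi_i$ on $[0,1]$ and an independent noise sequence. Let $\Lambda_i$ be the variable $\Lambda$ of Lemma III.1 for that sequence. With $m$ nodes pending:

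- the slot delivers node 1 if $\xi_i\le s_m/m$;
- it delivers a uniformly chosen other pending node if $s_m/m<\xi_i\le s_m$;
- a delivered node is driven by the slot's noise sequence until its next delivery.

Condition on the event that the initial noise sequences of nodes $2,\dots,M$ keep their errors above $\theta$ forever. It has positive probability and is independent of the slot variables.

Let $Z_k$ count the slots $i$, in periods $l\in\{0,\dots,k\}$, with $\xi_i\le\bar s$ and $\Lambda_i\ge k-l$. Let $E_k$ be the event that $Z_k\le h$ and that $\xi_i>\bar s/m_0$ in every slot of period $k$.

On $E_0\cap\dots\cap E_k$, at least $m_0$ nodes are pending in every slot up to period $k$, and node 1 is not delivered. This follows by induction over the slots. A node that is not pending in a slot of period $j$ was last delivered in an earlier slot, and that slot is counted by $Z_j$.

Harris's inequality states that increasing events of independent random variables are positively correlated [17]. Both parts of each $E_k$ are increasing in the variables $\xi_i$ and $-\Lambda_i$. Hence, for some $c_M>0$ that may depend on $\theta$,
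$$P_k\ge c_M\prod_{j<k}\Big[\mathbf P(Z_j\le h)\,(1-\bar s/m_0)^R\Big].$$
For large $N$ and $M$, we have $(1-\bar s/m_0)^R\ge1-R/m_0>1/\varrho$.

Each $Z_j$ is a sum of independent indicators, with mean at most $R\bar s(1+\mathbf E\Lambda)$. Fix $\varepsilon>0$. If this bound on the mean were at most $(1-\varepsilon)h$, Chebyshev's inequality would give
$$\mathbf P(Z_j\le h)\ge1-\frac1{\varepsilon^2h}>\frac1\varrho$$
for large $M$, independently of $p$ and $\theta$. Lemma IV.1(b) would then contradict stability.

Therefore $1+\mathbf E\Lambda>(1-\varepsilon)h/(R\bar s)$. Lemma III.1(b) gives
$$\ln\theta\ge(1-o(1))\frac{\varrho^{2N}}{4e\lambda N}. \tag{18}$$

By Lemma III.1(b) again, from any state a node has an event within $n_\theta=O(\ln\theta)$ periods with probability at least $1/2$. So $J\ge\theta^2/(2n_\theta)$. Together with (18), this proves the lower bound.

*Upper bound.* Take $p=\alpha/M$ with $\alpha=2\lambda N+1/N$, and put $y_0=N^{-4}$. By (7), $1/q(y)\le1+(N/\alpha)e^{\alpha y}$. Therefore
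$$\sup_{y_0\le y\le1}\frac{1-y}{S(y)}\le N^4+\frac N\alpha\sup_{y_0\le y\le1}\frac{(1-y)e^{\alpha y}}{y}\le(1+o(1))\frac{\varrho^{2N}}{4e\lambda^2N}.$$
For the last step, split the range at $y=1-\alpha^{-1/2}$. Below that point, the last quotient is at most $N^4e^{\alpha-\sqrt\alpha}$. Above it, use $(1-y)e^{\alpha y}\le e^{\alpha-1}/\alpha$.

By Lemma III.1(c), we can choose $\theta$ with
$$\ln\theta=(1+o(1))\frac{\varrho^{2N}}{4e\lambda N}$$
so that $y+S(y)I>1$ on $[y_0,1]$. By (10), equation (9) then has a solution $y^*<y_0<y_c$, and condition (iii) of Theorem V.1 holds. By (7), for large $N$,
$$\varrho^2(1-q(y^*))\le\exp\big(2\lambda-(2\lambda+N^{-2})e^{-\alpha y_0}\big)\le e^{-1/(2N^2)}.$$
So $J$ converges to the cost of the decoupled loop. By (6), that cost is at most $\theta^2N^{O(1)}$, which proves the upper bound. ∎

## VI. Examples

**Example VI.1 (The motivating example).** At any finite $M$, Bianchi's model has $q\ge p(1-p)^{M-1}$. Its event probability is at most $1/(q\,\mathbf E\sigma)$, which tends to zero as $\theta\to\infty$. Its loss probability therefore tends to $(1-p)^R$. The model thus predicts stabilizability whenever $\varrho^2(1-p)^R<1$, for any number of loops.

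For the network of Example II.1, the predicted limit on $\varrho$ is $2^{5/2}\approx5.66$. By (17), the true limit is $(1-10/1024)^{-5/2}\approx1.025$.

**Example VI.2 (The least congested solution misleads).** Let $\varrho>1$, $\alpha=3\lambda N$ and $y_1=\alpha^{-1}\ln(6/5)$, with $N$ large. By (7), $1-q(y_1)\le\varrho^{-5/2}$, so $S(y_1)$ is of order $1/N$. By (10) and Lemma III.1(c), a constant threshold with $\ln\theta=O(N)$ gives $\Phi(y_1)>1$.

The smallest solution of (9) then lies below $y_1$. By (6), it predicts a stable loop with $\ln J=O(N)$. This is the order attained by round robin, by (4). However, this threshold violates (18), so the actual network is unstable for all large $M$.

**Example VI.3 (A unique solution is not enough).** Take a scalar plant with $A=0$, and let $N=4$ and $\alpha=5$. Every sample is an event, except that after a lost event the next sample must exceed a threshold $\theta$. Put $g=\mathbf P(|w|>\theta)$. We show that, for small $g$, the load stays away from the unique solution of (9).

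The load is a Markov chain. With $m=M(Y_k-D_k)$ lost events,
$$MY_{k+1}=M-m+\mathrm{Bin}(m,g).$$
So $Y_{k+1}$ concentrates exponentially around $f(Y_k)$, where
$$f(y)=1-(1-g)(y-S(y)).$$
Equation (9) reads $y=f(y)$. Since $f$ is decreasing and $f(y)>1-y$ for $y>0$, it has a unique solution $y^*\in(1/2,1)$.

On $[1/2,1]$ we have $b(1/N;y)\ge1/4>1/\alpha$, so $S'<0$ there by (8). Fix $g$ so small that $f'\le-a<-1$ on this interval. For a small $\eta>0$ and all $y$,
$$|f(y)-y^*|\ge a\min(|y-y^*|,\eta).$$
The chain therefore leaves $K=\{y:|y-y^*|\ge\eta\}$ with probability at most $e^{-c_0M}$ per step, for some $c_0>0$.

Outside $K$, we have $m\ge M/5$ for large $M$. By Cramér's theorem, for small $\varepsilon$, each of the events
$$\mathrm{Bin}(m,g)\ge(g+\varepsilon)m,\qquad \mathrm{Bin}(m,g)\le(g-\varepsilon)m$$
has probability at least $e^{-c_0M/2}$. One of them gives $|Y_{k+1}-y^*|\ge\varepsilon/5$. From there, the chain is in $K$ after a fixed number $t-1$ of further steps, with probability at least $1/2$. Thus $u_k=\mathbf P(Y_k\notin K)$ satisfies
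$$u_{k+t}\le\big(1-\tfrac12e^{-c_0M/2}\big)u_k+te^{-c_0M}.$$
It follows that
$$\limsup_k\mathbf P(|Y_k-y^*|<\eta)\le2te^{-c_0M/2}\to0.$$
In steady state the load alternates between the two sides of $y^*$, and Bianchi's assumption fails.

### A. Discussion

For the two classes in Theorem V.2, the design rule is to find the largest solution of (9) and test stability there. The doubly exponential cost has a simple cause. A lone unstable loop needs a persistence probability of order $1/R$. With that probability, a congested channel has throughput exponentially small in $N$. To rule out congestion, a delivered node must stay silent for an exponentially long time, and its error grows exponentially during that silence.

Several cases remain open. When (9) has several solutions, we do not determine which one, if any, carries the steady state. For unlatched policies, vector plants and the finite-memory triggers of [1] are covered by Theorem V.1 only under condition (iii). The finite-memory triggers need not be level-crossing, so Theorem V.3 does not apply to all of them.

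## VII. Conclusions

For identical loops with constant persistence, we have proved that Bianchi's assumption is exact in large networks of scalar constant-threshold loops or latched loops, whenever its fixed point is unique. For level-crossing policies in these classes, the most congested fixed point decides stability, apart from boundary cases. For unstable plants, we have also found the exact size limit for level-crossing policies and the doubly exponential optimal cost of constant thresholds. Heterogeneous loops and persistence probabilities that vary across slots are natural next steps.
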